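# An aggregation-consistent variant of the Shananin–Tarasov smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a monotone smoothing of homogeneous utility functions that is consistent in aggregation can give $C^1$-smooth dual indices, but never $C^2$-smooth ones. Up to an explicit invertible shift, every such smoothing is idempotent.

## 1 Introduction

Economic indices are computed in stages. Goods are collected into groups, each group gets an index, and the groups are then treated as new goods. In terms of preferences this means that the utility function is a superposition of utility functions of the groups. It is an old requirement of index number theory that the outcome should not depend on arbitrary choices of the statistician. I. Fisher asked that it be independent of the units of measurement, and that prices and quantities be treated by the same formula. Y. Vartia [20] and W. E. Diewert [9] studied consistency in aggregation, the requirement that one-stage and two-stage computations agree. The nonparametric approach of S. Afriat [1] and H. Varian [19] recovers the indices directly from market statistics, but the functions it produces are polyhedral. Smooth utility functions were obtained by P.-A. Chiappori and J.-C. Rochet [7]. A. Shananin and S. Tarasov [17] considered the simultaneous smoothness of a homogeneous utility function and of its dual price index. They gave two smoothing constructions: an outer parallel set for the class $C^1$, and a convolution for every class $C^k$.

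Both constructions use the Euclidean ball and take no account of units or of groups of goods. *We ask whether there is a smoothing that gives the same result when it is applied to a utility function as a whole and when it is applied group by group.* The answer depends on the order of smoothness. For $C^1$ such a smoothing exists, and it can even treat the two dual indices alike. For $C^2$ no monotone one exists: all of them fail on the same polyhedral function of four goods (Theorem 1). We also determine the range of every such smoothing and its action on regular functions. In particular, if it leaves the single function $\sqrt{q_1q_2}$ unchanged, then it is idempotent (Theorem 2).

Several ingredients come from earlier work. Associativity or multiplicativity is known to single out the $\ell_p$-sums [6, 3], and it is used in [15] to single out the entropic smoothing of the maximum. These results concern one operation at a time and correspond to our Lemma 1. Our basic operators are a multiplicative form of the Lasry–Lions regularization [13, 5]. Long alternating products of such operators appear as alternating sequential filters [16] and in pathwise Hamilton–Jacobi equations [14, 11]. Smoothings that commute with the Legendre transform, with no aggregation requirement, were constructed in [12, 4]. The random partitions in Section 4 are the dispersers of [18]. We know of no earlier treatment of smoothings that are consistent with all superpositions.

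## 2 Notation

All functions are considered on the open positive orthant, and smoothness always refers to this set. Products, quotients, powers and minima of vectors are taken coordinatewise. We write $\mathbf 1=(1,\dots,1)$ and $\Delta=\{w>0 \mid \sum w_i=1\}$. A *rescaling* of $Q$ is a function $q\mapsto Q(\lambda q)$ with a vector $\lambda>0$.

Let $\mathcal G$ be the set of positive, nondecreasing, positively homogeneous functions of any finite number $n$ of goods. Such functions are continuous, because
$$\min_i (x_i/q_i)\le Q(x)/Q(q)\le \max_i (x_i/q_i). \tag{1}$$
Let $\mathcal F$ be the set of concave members of $\mathcal G$.

The *gauge transform* $Q^*(p)=\inf_q \langle p,q\rangle/Q(q)$ is the price index dual to $Q$. It is an order-reversing involution of $\mathcal F$. As in [17], $\mathcal F_k$ consists of those $Q\in\mathcal F$ for which both $Q$ and $Q^*$ are of class $C^k$.

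The CES functions are
$$C_\tau(q)=\Big(\sum_i q_i^{1/\tau}\Big)^{\tau}\quad(\tau\neq0),\qquad C_0(q)=\min_i q_i .$$
For $n\ge 2$, the function $C_\tau$ is concave exactly when $\tau$ lies on one of the two *rays* $(-\infty,0]$ and $[1,\infty)$. If $\tau<\tau'$ lie on the same ray, then
$$C_\tau\le C_{\tau'}\le n^{\tau'-\tau}C_\tau. \tag{2}$$

For $s\ne0$ put $Q^{[s]}(q)=Q(q^s)^{1/s}$. Let $\mathcal A_s$ be the set of $Q\in\mathcal G$ with $Q^{[s]}$ concave, and let $\mathcal A_0=\mathcal G$. A member of $\mathcal F$ is an infimum of linear forms with positive coefficients. Hence, for $Q\in\mathcal G$ and $s>0$:

- $Q\in\mathcal A_s$ if and only if $Q$ is an infimum of rescalings of $C_s$;
- $Q\in\mathcal A_{-s}$ if and only if $Q$ is a supremum of rescalings of $C_{-s}$.

By (1), both statements hold for $s=0$, with $\max$ in the first and $\min$ in the second. Since $C_\tau^{[s]}=C_{\tau/s}$, the classes $\mathcal A_s$ and $\mathcal A_{-s}$ shrink as $s\ge 0$ grows.

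For $a,b\ge0$ set
$$\mathcal F[a,b]=\mathcal A_{-a}\cap\mathcal A_{1+b}\subseteq\mathcal F .$$
Informally, these are the utility functions whose elasticities of substitution lie between $a/(1+a)$ and $(1+b)/b$. For $\tau$ on the rays and $n\ge2$, this class contains $C_\tau$ exactly when $\tau\le -a$ or $\tau\ge1+b$.

## 3 Consistent smoothing theorem

**Definition 1.** A map $\Phi:\mathcal F\to\mathcal F$ that preserves the number of goods is a *consistent rule* if the following conditions hold.

(R1) $\Phi Q=Q$ for functions of one good.

(R2) If $Q\le R$, then $\Phi Q\le\Phi R$.

(R3) Let the goods be split, in any order, into disjoint nonempty groups with subvectors $q^1,\dots,q^m$. If $Q(q)=Q_0\big(Q_1(q^1),\dots,Q_m(q^m)\big)$ with all $Q_j\in\mathcal F$, then
$$\Phi Q(q)=\Phi Q_0\big(\Phi Q_1(q^1),\dots,\Phi Q_m(q^m)\big).$$

Taking one-element groups, we see that a consistent rule commutes with permutations of goods and with rescalings. No locality, linearity or closeness to the identity is assumed.

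The first lemma describes the action of a rule on CES functions.

**Lemma 1 (CES functions).** *Let $\Phi$ be a consistent rule. There is a function $\psi$ such that $\Phi C_\tau=C_{\psi(\tau)}$ for every number of goods. It maps each ray into itself, and it is nondecreasing and 1-Lipschitz on each ray. Moreover, $\Phi$ commutes with adding goods on which a function does not depend.*

**Proof.** Let $\pi(x,y)=x$. The function $\Phi\pi$ is unchanged by rescaling $y$, so $\Phi\pi=\kappa\pi$ with $\kappa>0$. The identity $\pi(\pi(x,y),z)=\pi(x,\pi(y,z))$ gives $\kappa^2=\kappa$. Thus $\Phi\pi=\pi$, and the last assertion follows from (R3).

Let $F_n$ be $\Phi C_\tau$ for $n$ goods, and put $f(n)=F_n(\mathbf 1)$. By (R3),
$$f(jl)=f(j)f(l),\qquad f(j+l)=F_2(f(j),f(l)).$$
Comparison with $\pi$ gives $F_2\ge\max$ if $\tau\ge1$, and $F_2\le\min$ if $\tau\le0$. So $f$ is monotone and completely multiplicative. Therefore $f(n)=n^\psi$, with $\psi\ge0$ in the first case and $\psi\le0$ in the second.

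If $\psi\ne0$, then $F_2(j^\psi,l^\psi)=(j+l)^\psi$, and $F_2=C_\psi$ by homogeneity and continuity. If $\psi=0$, then $\min\le F_2\le\max$ by (1), so $F_2=\max$ in the first case and $F_2=\min$ in the second. Concavity excludes $\max$ and $0<\psi<1$. By (R3), $F_n=C_\psi$ for all $n$. The remaining properties follow by applying $\Phi$ to (2) and evaluating at $\mathbf 1$. ∎

Write $\Phi C_0=C_{-a}$ and $\Phi C_1=C_{1+b}$. We call $(a,b)$ the *type* of $\Phi$.

**Lemma 2 (Range).** *If $\Phi$ has type $(a,b)$, then $\Phi Q\in\mathcal F[a,b]$ and $n^{-a}Q\le\Phi Q\le n^bQ$ for all $Q\in\mathcal F$.*

**Proof.** Put $R=\Phi Q$. Consider the inequalities
$$Q(y)+Q(z)\le Q(y+z),\qquad Q(\min(y,z))\le\min(Q(y),Q(z)).$$
Each side is a superposition in $2n$ goods. After applying $\Phi$, the first says that $R^{[1+b]}$ is superadditive. The second says the same about $R^{[-a]}$ when $a>0$. Hence $R\in\mathcal F[a,b]$.

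If $p\in\partial Q(q)$, then $Q(q)C_0(x/q)\le Q(x)\le\langle p,x\rangle$ for all $x$, with equality at $x=q$. Apply $\Phi$, put $x=q$ and use (2). ∎

The bounds are attained by $C_0$ and $C_1$ at $\mathbf 1$. So every rule other than the identity distorts some functions by a power of $n$.

To construct rules we need one more definition.

**Definition 2.** The *shift* of $Q\in\mathcal G$ by $t\in\mathbf R$ is
$$E_tQ(q)=\inf_{w\in\Delta}Q(qw^{-t})\quad(t\ge0),\qquad E_tQ(q)=\sup_{w\in\Delta}Q(qw^{-t})\quad(t\le0).$$

**Lemma 3 (Shift).** *Let $s,t\ge0$.*

*(i) The maps $E_{\pm t}$ satisfy (R1)–(R3) on $\mathcal G$. Moreover,*
$$n^{-t}Q\le E_{-t}Q\le Q\le E_tQ\le n^tQ,$$
$$E_sE_t=E_{s+t},\qquad E_{-s}E_{-t}=E_{-s-t},\qquad E_{-t}E_t\le \mathrm{id}\le E_tE_{-t}.$$

*(ii) $E_t\mathcal A_s=\mathcal A_{s+t}$, $\;E_{-t}\mathcal A_{s+t}\subseteq\mathcal A_s$, and $E_tE_{-t}=\mathrm{id}$ on $\mathcal A_t$. The same holds with the signs of all subscripts reversed.*

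*(iii) For $-b\le c\le a$, the shift $E_c$ maps $\mathcal F[a,b]$ bijectively onto $\mathcal F[a-c,b+c]$, with inverse $E_{-c}$. Also $E_cC_\tau=C_{\tau+c}$ whenever $\tau$ and $\tau+c$ lie on the same ray.*

*(iv) The gauge transform maps $\mathcal F[a,b]$ onto $\mathcal F[b,a]$. If $a,b>0$, then $\mathcal F[a,b]\subseteq\mathcal F_1$, and both indices have locally Lipschitz gradients.*

**Proof.** The involution $JQ=Q^{[-1]}$ reverses order and respects superpositions. It satisfies $JE_tJ=E_{-t}$ and $J\mathcal A_s=\mathcal A_{-s}$. So it suffices to treat one of the two signs.

(i) Given a splitting into groups, every $w\in\Delta$ has a unique form $(v_1w^1,\dots,v_mw^m)$, where $v,w^1,\dots,w^m$ are positive probability vectors. Minimizing first over the $w^j$ and then over $v$ gives (R3). Conditions (R1), (R2) and the bounds are immediate.

For $v,w\in\Delta$ we have $v^sw^t=u^{s+t}$ with $\sum u_i\le1$, and the sum equals 1 when $v=w$. This gives the semigroup law. Finally, the inequalities $E_{-t}R\le Q$ and $R\le E_tQ$ both mean that $R(qw^t)\le Q(q)$ for all $q,w$. This equivalence gives the last pair of inequalities. It also gives $E_tE_{-t}E_t=E_t$.

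(ii) Hölder's inequality and its equality case give
$$E_tC_s=C_{s+t},\qquad E_{-t}C_{s+t}=C_s, \tag{3}$$
where for $s=0$ one reads $\max$ in place of $C_s$. The shift $E_t$ commutes with rescalings and with infima, and it changes values by a bounded factor. So the description of $\mathcal A_s$ in Section 2 gives $E_t\mathcal A_s=\mathcal A_{s+t}$. In particular $\mathcal A_t=E_t\mathcal G$, and therefore $E_tE_{-t}=\mathrm{id}$ on $\mathcal A_t$.

Now let $s>0$ and $Q\in\mathcal A_{s+t}$. With $\theta=t/(s+t)$,
$$\big(E_{-t}Q(z^s)\big)^{1/(s+t)}=\sup_{w\in\Delta}Q^{[s+t]}(z^{1-\theta}w^\theta).$$
The function under the supremum is jointly concave in $(z,w)$, so the left side is concave in $z$. Its power $(E_{-t}Q)^{[s]}$ therefore has convex upper level sets. Being positive and homogeneous of degree one, it is concave.

(iii) This follows from (ii) and (3), together with their images under $J$.

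(iv) The definition of the gauge transform can be written as $Q^*=JE_{-1}Q=E_1JQ$. For $Q\in\mathcal F[a,b]$, part (ii) gives $Q^*\in\mathcal A_{-b}\cap\mathcal A_{1+a}$.

If $a>0$, then $\log Q(e^y)$ is a supremum of translates of $\log C_{-a}(e^y)$ and an infimum of translates of $\log C_1(e^y)$. These two functions have bounded Hessians. So $\log Q(e^y)$ is both semiconvex and semiconcave, and such a function has a Lipschitz gradient [13, 5]. If $b>0$, the same applies to $Q^*$. ∎

For $\alpha,\beta\ge0$ put
$$L_\alpha=E_{-\alpha}E_\alpha,\qquad K_\beta=E_{1+\beta}E_{-1-\beta}.$$
By Lemma 3, $L_\alpha Q$ is the greatest minorant of $Q$ in $\mathcal A_{-\alpha}$, and $L_\alpha$ maps each $\mathcal A_{1+\beta}$ into itself. Likewise $K_\beta Q$ is the least majorant of $Q$ in $\mathcal A_{1+\beta}$, and $K_\beta$ maps each $\mathcal A_{-\alpha}$ into itself.

Hence $K_\beta L_\alpha$ and $L_\alpha K_\beta$ are consistent rules. They are *retractions* onto $\mathcal F[\alpha,\beta]$, that is, they take values in this class and fix its members. Since the gauge transform reverses order, Lemma 3(iv) also gives
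$$(L_\alpha Q)^*=K_\alpha(Q^*),\qquad (K_\alpha Q)^*=L_\alpha(Q^*)\qquad(Q\in\mathcal F). \tag{4}$$

**Theorem 1 (Consistent smoothing theorem).** *For $1\le k\le\infty$ the following five conditions are equivalent.*

1. *Some consistent rule has all its values in $\mathcal F_k$.*
2. *Some consistent rule takes the polyhedral function*
$$W(q)=\min(q_1+q_3,\;q_2+q_3,\;q_2+q_4)$$
*to a function of class $C^k$.*
3. *Some consistent rule takes every function of two goods to a function of class $C^k$.*
4. *For every $\varepsilon>0$ there is a consistent rule $\Phi$ with values in $\mathcal F_k$ such that*
$$(\Phi Q)^*=\Phi(Q^*),\qquad n^{-\varepsilon}Q\le\Phi Q\le n^\varepsilon Q\qquad(Q\in\mathcal F).$$
5. *$k=1$.*

**Proof.** Condition 4 implies condition 1, which implies conditions 2 and 3. It remains to prove three implications.

**2 ⇒ 5.** Let $\Phi$ have type $(a,b)$. We compute $R=\Phi W$ explicitly. Write $x\sqcup y=C_{1+b}(x,y)$ and $x\sqcap y=C_{-a}(x,y)$. Since
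$$\min(q_1,q_2)+\min(q_3,q_4)\le W(q)\le\min(q_1+q_3,\,q_2+q_4),$$
we have
$$(q_1\sqcap q_2)\sqcup(q_3\sqcap q_4)\le R(q)\le(q_1\sqcup q_3)\sqcap(q_2\sqcup q_4). \tag{5}$$
We also use two inequalities between superpositions in six goods, both evident from the definition of $W$:
$$\sum_{j=1}^3\min(x_j,y_j)\le W(x_1,\;y_1+y_2,\;x_2+x_3,\;y_3), \tag{6}$$
$$W\big(x_1,\,\min(x_2,x_3),\,\min(y_1,y_2),\,y_3\big)\le\min_{1\le j\le3}(x_j+y_j). \tag{7}$$

Suppose $q_1q_4<q_2q_3$. Put $X=q_1\sqcup q_3$, $Y=q_2\sqcup q_4$, $\lambda_1=q_1/X$ and $\lambda_3=q_4/Y$. Our assumption is equivalent to $\lambda_1\sqcup\lambda_3<1$. So there is $\lambda_2>0$ with $\lambda_1\sqcup\lambda_2\sqcup\lambda_3=1$. Apply $\Phi$ to (6) and substitute $x=X\lambda$, $y=Y\lambda$. The left side becomes $X\sqcap Y$ and the right side becomes $R(q)$. Thus the upper bound in (5) is exact at $q$.

If $a=0$, this shows that $R$ is not differentiable at $(1,2,2,1)$. So let $a>0$.

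Suppose $q_1q_4>q_2q_3$. Put $X=q_1\sqcap q_2$, $Y=q_3\sqcap q_4$, $\lambda_1=q_1/X$ and $\lambda_3=q_4/Y$. Now $\lambda_1^{-1/a}+\lambda_3^{-1/a}<1$, so there is $\lambda_2>0$ with $\lambda_1\sqcap\lambda_2\sqcap\lambda_3=1$. Applying $\Phi$ to (7) with $x=X\lambda$, $y=Y\lambda$ gives $R(q)\le X\sqcup Y$. Thus the lower bound in (5) is exact at $q$.

Consequently
$$R(e^t,e^{-t},e^{-t},e^t)=2^{1+b-a}\cdot\begin{cases}\big(\cosh\frac{t}{1+b}\big)^{1+b},&t\le0,\\[2pt] \big(\cosh\frac ta\big)^{-a},&t\ge0.\end{cases}$$
At $t=0$ the logarithm of this function has one-sided second derivatives $1/(1+b)$ and $-1/a$. Hence $R\notin C^2$.

**5 ⇒ 4.** The rule $K_\varepsilon L_\varepsilon$ already has values in $\mathcal F_1$, but by (4) duality interchanges its two factors. We remove this asymmetry by alternating the factors with slowly growing parameters. The next lemma is a discrete form of the continuity in the driving path known from [14].

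**Lemma 4 (Paths).** *For a real sequence $\xi=(\xi_0,\dots,\xi_r)$ with $\xi_0=\xi_r=0$, put $E^\xi=E_{\xi_r-\xi_{r-1}}\cdots E_{\xi_1-\xi_0}$. If $\zeta$ is another such sequence and $|\xi_j-\zeta_j|\le\eta$ for all $j$, then*
$$n^{-\eta}E^\zeta Q\le E^\xi Q\le n^\eta E^\zeta Q .$$

**Proof.** By Lemma 3(i), $E_{u+v}\le E_uE_v$ whenever $u\ge0$ or $v\le0$. Hence, for all real $u,v$ and $h\ge0$,
$$E_{u-h}E_{v+h}\le E_uE_{-h}E_hE_v\le E_uE_v .$$
So raising an interior term of a sequence can only lower the operator. Compare $(0,\xi_0,\dots,\xi_r,0)$ with $(0,\zeta_0+\eta,\dots,\zeta_r+\eta,0)$. We get $E^\xi Q\ge E_{-\eta}E^\zeta E_\eta Q\ge n^{-\eta}E^\zeta Q$. The other inequality is symmetric. ∎

In particular, consider two products of the operators $K$ and $L$ that have the same sequence of letters. If their subscripts differ by at most $\eta$, then their values differ by a factor of at most $n^\eta$.

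For $m\ge1$ put $\eta=\varepsilon/m$ and
$$\Pi_m=(K_{m\eta}L_{m\eta})\cdots(K_{2\eta}L_{2\eta})(K_\eta L_\eta),$$
$$\Pi'_m=(L_{m\eta}K_{m\eta})\cdots(L_{2\eta}K_{2\eta})(L_\eta K_\eta).$$
Both are consistent retractions onto $\mathcal F[\varepsilon,\varepsilon]$. By (4), $(\Pi_mQ)^*=\Pi'_m(Q^*)$.

Each bracket is idempotent, so repeating every bracket $l$ times does not change $\Pi_m$. Hence $\Pi_mQ$ and $\Pi_{ml}Q$ differ by a factor of at most $n^{\varepsilon/m}$. It follows that $\Pi_mQ$ and $\Pi_lQ$ differ by a factor of at most $n^{\varepsilon/m+\varepsilon/l}$. So $\log\Pi_mQ$ converges uniformly, and the limit defines a consistent retraction $\Phi$ onto $\mathcal F[\varepsilon,\varepsilon]\subseteq\mathcal F_1$.

Next, $\Pi_m=L_\varepsilon\Pi_m$ and $\Pi'_m=\Pi'_mL_0$. These two products have the same sequence of letters, and their subscripts differ by at most $\eta$. Therefore $\Pi'_m$ has the same limit, and $(\Phi Q)^*=\Phi(Q^*)$.

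Finally, $\Phi$ fixes $C_{-\varepsilon}\le C_0$ and $C_{1+\varepsilon}\ge C_1$. So its type satisfies $a,b\le\varepsilon$, and Lemma 2 gives the required bounds.

**3 ⇒ 5.** Let $\Phi$ have type $(a,b)$, and put $H_\tau=2^{-\tau}C_\tau(q_1,q_2)$. Let $Q=H_{1+b}$ for $q_1\le q_2$ and $Q=H_{2+b}$ for $q_1\ge q_2$. For $s=1+b$, and for $s=-a$ if $a>0$, the function $Q^{[s]}$ is glued from the concave functions $H_{(1+b)/s}$ and $H_{(2+b)/s}$. They have equal values and gradients on the diagonal, so $Q^{[s]}$ is concave. Thus $Q\in\mathcal F[a,b]$.

The second derivative of $\log Q(e^t,e^{-t})$ jumps at $t=0$ from $1/(1+b)$ to $1/(2+b)$. By Theorem 2 below, whose proof does not use Theorem 1, $Q$ is a value of $\Phi$. ∎

## 4 Structure theorem

**Theorem 2 (Structure theorem).** *Let $\Phi$ be a consistent rule of type $(a,b)$. There is a number $c\in[-a,b]$ such that, with $\alpha=a+c$ and $\beta=b-c$, the following hold.*

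1. *$\Phi=E_c\Pi$, where $\Pi$ is a consistent retraction onto $\mathcal F[\alpha,\beta]$. In particular, $\Phi Q=E_cQ$ for all $Q\in\mathcal F[\alpha,\beta]$.*
2. *$K_\beta L_\alpha Q\le\Pi Q\le L_\alpha K_\beta Q$ for all $Q\in\mathcal F$.*
3. *The range of $\Phi$ is exactly $\mathcal F[a,b]$.*
4. *$\Phi\sqrt{q_1q_2}=2^c\sqrt{q_1q_2}$. If $\Phi$ fixes $\sqrt{q_1q_2}$, then $\Phi\circ\Phi=\Phi$.*

*Every triple with $a,b\ge0$ and $-a\le c\le b$ occurs, and each of the two bounds in part 2 is attained by some rule.*

**Proof.** The main task is to compute the function $\psi$ of Lemma 1. Our tool is that, on any short list of functions, the map $Q\mapsto\Phi Q(q)$ is close to evaluation at a single point. The error does not depend on the number of goods.

**Lemma 5 (One point).** *Put $d=1+a+b$. For any $Q_1,\dots,Q_m\in\mathcal F$ of the same $n$ goods and any $q$, there is a point $x$ such that*
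$$1\le \frac{Q_j(x)}{\Phi Q_j(q)}\le 2m^{2d},\qquad j=1,\dots,m .$$

**Proof.** Multiplying by constants, assume that $\Phi Q_j(q)=1$ for all $j$. The functions $A=\min_jQ_j$ and $B=\sum_jQ_j$ belong to $\mathcal F$. For $mn$ goods, arranged in vectors $y^1,\dots,y^m$, monotonicity gives
$$\min_jQ_j(y^j)\le A\Big(\sum_jy^j\Big),\qquad B\big(\min_jy^j\big)\le\sum_jQ_j(y^j).$$
All four sides are superpositions. Apply $\Phi$ and put every $y^j=q$. We obtain
$$m^{-a}\le m^{1+b}\,\Phi A(q),\qquad m^{-a}\,\Phi B(q)\le m^{1+b}.$$
Thus $\Phi B(q)\le m^{2d}\,\Phi A(q)$. If $\gamma=\inf B/A$, then $\Phi B\ge\gamma\,\Phi A$, so $\gamma\le m^{2d}$. Choose $x$ with $A(x)=1$ and $B(x)\le2m^{2d}$. ∎

**Lemma 6 (Slope).** *There is $c\in[-a,b]$ such that*
$$\psi(\tau)=\max(1+b,\ \tau+c)\quad(\tau\ge1),\qquad \psi(\tau)=\min(-a,\ \tau+c)\quad(\tau\le0).$$

**Proof.** *Step 1: the slope on each ray.* Let $\tau_0\in\{0,1\}$ be the endpoint of a ray. Let $s$ lie on this ray, and let $t$ lie strictly between $\tau_0$ and $s$. Assume that $\psi(t)\ne\psi(\tau_0)$. We claim that $\psi(s)-\psi(t)=s-t$.

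The number $\delta=(\psi(t)-\psi(\tau_0))/t$ is positive. Fix an integer $r\ge2$ with $r\delta>1$. Let $M\to\infty$ through multiples of 4, and take $N=M^r$ goods. Put $m=\lceil\log_2N\rceil$.

There exist partitions $\mathcal P_1,\dots,\mathcal P_m$ of the goods, each into $M$ equal groups, with the following property:

> every set of $M$ goods meets more than $M/4$ groups of at least one $\mathcal P_j$.

Indeed, for a uniformly random partition, a fixed set of $M$ goods lies within some $M/4$ groups with probability at most $2^M4^{-M}=2^{-M}$. For $m$ independent partitions, the property therefore fails with probability at most $\binom NM2^{-mM}<1$.

Let $R_j$ be the superposition that applies $C_t$ inside the groups of $\mathcal P_j$ and $C_s$ across them. Then
$$\Phi R_j(\mathbf 1)=N^{\psi(t)}M^{\psi(s)-\psi(t)} .$$
Apply Lemma 5 at $q=\mathbf 1$ to $C_{\tau_0},C_t,R_1,\dots,R_m$. Its error factor is $M^{o(1)}$. For the resulting point $x$, define a probability vector by $w_i=(x_i/C_t(x))^{1/t}$, and write $w(I)=\sum_{i\in I}w_i$. Uniformly in $j$,
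$$\sum_{I\in\mathcal P_j}w(I)^{t/s}=\Big(\frac{R_j(x)}{C_t(x)}\Big)^{1/s}=M^{(\psi(s)-\psi(t))/s+o(1)}. \tag{8}$$
Since $C_0(x)\le x_i\le C_1(x)$, on either ray we also have, for large $M$,
$$w_i\le\big(C_{\tau_0}(x)/C_t(x)\big)^{1/t}=N^{-\delta+o(1)}\le1/M .$$

The vertices of the polytope $\{0\le w_i\le1/M,\ \sum w_i=1\}$ are the uniform distributions on sets of $M$ goods (this is the reduction to flat distributions of [8]). The function
$$g(w)=\sum_j\sum_{I\in\mathcal P_j}w(I)^{t/s}$$
is concave, because $0<t/s<1$. By the choice of the partitions, $g\ge\frac14M^{1-t/s}$ at every vertex, and hence on the whole polytope.

Comparing with (8) and letting $M\to\infty$ gives $(\psi(s)-\psi(t))/s\ge(s-t)/s$. This means $|\psi(s)-\psi(t)|\ge|s-t|$. The claim now follows from Lemma 1.

By Lemma 2, $-a\le\psi(\tau)-\tau\le b$, so $\psi$ is not constant on either ray. It is therefore constant on a bounded initial segment of the ray, possibly a single point, and has slope one afterwards. This proves the two formulas, with constants $c_+$ and $c_-$ in $[-a,b]$ for the positive and the negative ray.

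*Step 2: $c_+=c_-$.* Take $\tau$ so large that $\psi(\pm\tau/2)=\pm\tau/2+c_\pm$. Apply Lemma 5 at $q=\mathbf 1$ to the four functions $C_{\pm\tau},C_{\pm\tau/2}$ of $N$ goods. The error factor $\Lambda=2\cdot4^{2d}$ depends on neither $\tau$ nor $N$. Put
$$u_i=(x_i/N^{c_+})^{1/\tau},\qquad v_i=(x_i/N^{c_-})^{-1/\tau}.$$
The arithmetic mean of the $u_i$ equals $\big(C_\tau(x)/N^{\tau+c_+}\big)^{1/\tau}$. The means of $u_i^2$, $v_i$ and $v_i^2$ are expressed in the same way through $C_{\tau/2}$, $C_{-\tau}$ and $C_{-\tau/2}$. So all four means lie in $[\Lambda^{-2/\tau},\Lambda^{2/\tau}]$.

We can therefore fix $\tau$ so large that the mean of $(u_i-1)^2+(v_i-1)^2$ is at most $1/4$ for every $N$. Then for some $i$ both $u_i$ and $v_i$ lie in $[1/2,3/2]$. Hence
$$N^{(c_--c_+)/\tau}=u_iv_i\in[1/4,\,9/4].$$
As $N$ is arbitrary, $c_+=c_-$. ∎

We now finish the proof of the theorem. By Lemmas 2 and 3, $\Pi=E_{-c}\Phi$ is a consistent rule with values in $\mathcal F[\alpha,\beta]$, and $\Phi=E_c\Pi$. Lemma 6 gives $\psi(1+\beta)=1+b$ and $\psi(-\alpha)=-a$. By Lemma 3(iii), $\Pi$ fixes $C_{1+\beta}$, $C_{-\alpha}$ and all their rescalings.

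The function $L_\alpha Q$ is a supremum of rescalings of $C_{-\alpha}$ lying below $Q$. The function $K_\beta Q$ is an infimum of rescalings of $C_{1+\beta}$ lying above $Q$. Hence (R2) gives
$$L_\alpha Q\le\Pi Q\le K_\beta Q .$$
For $Q\in\mathcal F[\alpha,\beta]$ both bounds equal $Q$, which proves part 1. Apply $K_\beta$ to the left inequality and $L_\alpha$ to the right one. Both operators fix $\Pi Q$, so we obtain part 2. Part 3 follows from part 1 and Lemma 3(iii).

The function $\sqrt{q_1q_2}$ belongs to every class $\mathcal F[\alpha,\beta]$, and $E_c$ multiplies it by $2^c$. This gives part 4.

Finally, for any admissible triple, $E_cK_\beta L_\alpha$ and $E_cL_\alpha K_\beta$ are consistent rules with range $\mathcal F[a,b]$ that multiply $\sqrt{q_1q_2}$ by $2^c$. By parts 3 and 4, their parameters are $(a,b,c)$. ∎

Theorem 2 identifies the least and the greatest rule with given parameters. We do not describe all the rules between them.

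**Remark 1 (Market statistics).** For $k=1$, consistent rules can take the place of the convolution in [17]. Let $Q\in\mathcal F$ rationalize a finite statistics $\{p^t,q^t\}$ with positive entries. Assume that $Q$ is $C^2$ near each $q^t$, with Hessian of rank $n-1$ at $q^t$. *Then there is $\varepsilon>0$ such that, for every consistent rule with $c=0$ and $a,b\le\varepsilon$, the function $\Phi Q$ rationalizes the statistics and $\Phi Q(q^t)=Q(q^t)$.*

To prove this, fix $t$ and rescale so that $q^t=\mathbf 1$ and $Q(\mathbf 1)=1$. The vector $w=\nabla Q(\mathbf 1)\in\Delta$ is proportional to the prices. Put $H_\tau(x)=C_\tau(w^\tau x)$. It is enough to show that, for small $\varepsilon$,
$$H_{-\varepsilon}\le Q\le H_{1+\varepsilon}\quad\text{on } Z=\{x>0\mid\langle w,x\rangle=1\}.$$
Indeed, $\Phi$ fixes both bounds, they equal 1 at $\mathbf 1$, and $H_{1+\varepsilon}\le\langle w,\cdot\rangle$.

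The rank condition, concavity and the boundedness of $Z$ give $Q(x)\le1-\kappa\|x-\mathbf 1\|^2$ on $Z$ for some $\kappa>0$. With $\rho=1/(1+\varepsilon)$ we have $z^\rho\ge z-(1-\rho)z(z-1)$ for $z>0$. Bernoulli's inequality then gives $H_{1+\varepsilon}(x)\ge1-\varepsilon\|x-\mathbf 1\|^2$ on $Z$. This proves the upper bound for $\varepsilon\le\kappa$.

The second differential of $H_{-\varepsilon}$ along $Z$ at $\mathbf 1$ is $-(1+1/\varepsilon)\sum w_i\,dx_i^2$. So for some $\varepsilon$ the lower bound holds in a neighborhood of $\mathbf 1$, and by monotonicity of power means it holds there for all smaller $\varepsilon$. Outside this neighborhood $Q\ge(1+\delta)C_0$ for some $\delta>0$, because $Q$ is nondecreasing and $w>0$. Since $H_{-\varepsilon}\le(\min_iw_i)^{-\varepsilon}C_0$, the lower bound follows.

A suitable $Q$ exists whenever the strict system $\lambda_t\langle p^t,q^t\rangle<\lambda_s\langle p^s,q^t\rangle$, $s\ne t$, of [17] has a positive solution. In $\min_t\lambda_t\langle p^t,q\rangle$, replace each linear form by the rescaling of $C_\tau$ that is tangent to it at $q^t$, with $\tau>1$ close to 1. These pieces play the role of the spherical facets of [17].

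**Remark 2 (Blocking pairs).** On some polyhedral functions all rules of a given type agree. Suppose that
$$Q(q)=\min_{B}\sum_{i\in B}q_i,\qquad Q^*(p)=\min_{A}\sum_{i\in A}p_i$$
for two families of sets, so that we have a 0–1 blocking pair [10]. An example is the maximal flow in a network as a function of the capacities.

The rule $E_a\Phi$ has type $(0,a+b)$. Hence $G=(E_a\Phi Q)^{[d]}$, with $d=1+a+b$, is concave and satisfies $\min_{i\in A}q_i\le G(q)\le\sum_{i\in B}q_i$ for all $A$ and $B$. So $G\le Q$ and $G^*\le Q^*$, which forces $G=Q$. Thus $\Phi Q=E_{-a}(Q^{[1/d]})$. By the minimax theorem and Hölder's inequality,
$$\Phi Q(q)=\Big(\min_\rho\sum_iq_i^{1/(1+b)}\rho_i^{\,r}\Big)^{1+b},\qquad r=\frac d{1+b},$$
where $\rho$ runs over the convex hull of the indicator vectors of the sets $B$. The minimum is the $r$-modulus studied in [2]. In particular, every consistent rule of type $(1,0)$ turns the maximal flow of an undirected network into its effective conductance.

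**Remark 3 (The source of the obstruction).** Independence of units alone does not prevent higher smoothness. Let the $\xi_i$ be independent and identically distributed, with mean 1 and a smooth density compactly supported in $(0,\infty)$. The map $Q\mapsto\mathbf E\,Q(\xi q)$ satisfies (R1) and (R2), commutes with rescalings and permutations, and has $C^\infty$ values. So it is aggregation that stops the smoothing at $C^1$. The proof of 2 ⇒ 5 applies $\Phi$ only to polyhedral functions, so the obstruction persists for rules defined on these functions alone.
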